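\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\proof}{\par\medskip\noindent\textbf{Proof.}\ \ }
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ \ }
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }
\newcommand{\remark}[1]{\par\medskip\noindent\textbf{Remark #1.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Deterministic twins of finite valued\\ arrivals and services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gy\"orfi and Morvai used the dyadic odometer to construct binary arrivals
whose queue has a heavier than exponential tail. We show that the odometer,
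and every other aperiodic ergodic system, can imitate any finite valued
arrivals that are a stationary coding of an i.i.d.\ sequence: the limit
distributions of the queue length agree exactly, and simultaneously for all
constant service rates above the arrival rate and all finite or infinite
buffers. If the system has smaller entropy than the given arrivals, the
imitation can be made isomorphic to the system. Every finite valued
stationary ergodic input has some ergodic imitation of zero entropy. In
contrast, periodic service schedules determine the law of binary arrivals.
\end{abstract}

\section{Introduction}

By the theorem of Loynes (1962), a queue with stationary ergodic input and
negative drift has a limit distribution. Gy\"orfi, Morvai (2007) showed that
its tail can be heavier than exponential even for binary arrivals and constant
service rate. Their arrivals are the visits of the dyadic odometer to a set,
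so they are deterministic in the sense of having zero entropy. We ask how much
of the behaviour of the queue can be prescribed in such an example.

We prove that the entire limit distribution can be prescribed, at all stable
constant service rates and all buffer sizes at once. For instance, a single
set makes the odometer produce exactly the limit distributions of coin
tossing. The odometer may be replaced by any aperiodic ergodic system, and
coin tossing by any finite valued stationary coding of an i.i.d.\ sequence.
For mixing finite Markov chains we determine all ergodic systems that are
isomorphic to such an imitation. Section 2 contains these results. In
Section 3 we turn to tails, and show two limitations: not every ergodic input
can be imitated on the odometer, and constant service cannot be replaced by
periodic service.

\section{Inputs with the same queues}

\subsection{General result}

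Let $Y=\{Y_n\}_{n\in\mathbb Z}$ be a stationary and ergodic sequence with
values in a finite set $A$ of $d$ letters. A letter may describe both an
arrival and a service. Let $\Gamma$ be the set of pairs $\gamma=(g,b)$ with
\[
g:A\to\mathbb R,\qquad \EXP g(Y_0)<0,\qquad 0<b\le\infty .
\]
For an input $y\in A^{\mathbb Z}$ the queue $\gamma$, which has buffer size
$b$, evolves by
\begin{equation}\label{rec}
X_{n+1}=\min\{b,(X_n+g(y_{n+1}))^+\}.
\end{equation}
Write $y_m^n=(y_m,\dots,y_n)$, and let $\varphi_\gamma(x,w)$ be the state
reached from $x\in[0,b]$ after reading the word $w$. By monotonicity
\[
X_n^\gamma(y)=\lim_{N\to\infty}\varphi_\gamma(0,y_{n-N+1}^n)
\]
exists and solves (\ref{rec}). For $b=\infty$ this is Loynes' solution,
$X_0^\gamma(y)=\sup_{n\ge0}\sum_{i=0}^{n-1}g(y_{-i})$.
We fix an arbitrary integer $k\ge1$ throughout.

\begin{definition}\label{twin}
A stationary $A$-valued sequence $Z$ is a twin of $Y$ if the families
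\[
\big((X_0^\gamma(Z))_{\gamma\in\Gamma},\,Z_1^k\big)
\quad\mbox{and}\quad
\big((X_0^\gamma(Y))_{\gamma\in\Gamma},\,Y_1^k\big)
\]
have the same finite dimensional distributions.
\end{definition}

For an ergodic twin $Z$, the solution of (\ref{rec}) from any finite initial
state eventually equals $X_n^\gamma(Z)$. For $b=\infty$ this is Theorem 1 of
Gy\"orfi, Morvai (2007). It follows for finite $b$, because that queue is
empty whenever the one with infinite buffer is. So $Y$ and $Z$ give the same
limit distributions.

By a \emph{system} we mean an invertible, ergodic, measure preserving
transformation $T$ of a standard probability space $(\Omega,{\cal F},\mu)$. It
is aperiodic if $\mu$ has no atoms. A function $f$ is a \emph{generator} if
the functions $f\circ T^n$, $n\in\mathbb Z$, generate $\cal F$ up to null
sets, so that $\{f\circ T^n\}$ is isomorphic to the system. We write $H$ for
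Shannon entropy and $h$ for the entropy of a system or of a stationary
sequence. A \emph{B-process} is a stationary coding of an i.i.d.\ sequence.

\begin{theorem}\label{thm1}
Every finite valued, stationary and ergodic sequence has an ergodic twin of
zero entropy.
\end{theorem}

\begin{theorem}\label{thm2}
Let $Y$ be a finite valued, non-constant B-process, and let
$(\Omega,{\cal F},\mu,T)$ be an aperiodic system. Then there is a measurable
$f:\Omega\to A$ such that $\{f\circ T^n\}$ is a twin of $Y$. If $h(T)<h(Y)$,
then $f$ can be chosen to be a generator.
\end{theorem}

When $h(T)\ge h(Y)$, the theorems of Sinai and Ornstein give a copy of $Y$
itself, so the new case is $h(T)<h(Y)$. The closest exact results are those of
Grillenberger, Krengel (1976), Kieffer (1980) and Alpern, Prasad (1989), who
prescribe a marginal distribution of fixed length. Burton, Denker (1987),
Voln\'y (1999) and Kosloff, Voln\'y (2022) obtain asymptotic properties of
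random walks on every aperiodic system: the central limit theorem, invariance
principles and the local limit theorem. One fixed queue can be imitated by
writing its busy cycles on the towers of Alpern (1981), if the cycle lengths
have greatest common divisor one. Here, however, the load may be arbitrarily
close to one, and exact equality is needed on all time scales together.

The proofs rest on the fact that all these queues together remember only
$o(\ell)$ bits of a word of length $\ell$. We begin with three lemmas. Let
$\Gamma_0$ be the countable set of $(g,b)\in\Gamma$ with $g$ rational valued
and $b$ rational or infinite, and put
$X_n(y)=(X_n^\gamma(y))_{\gamma\in\Gamma_0}$.

\begin{lemma}\label{closed}
In Definition \ref{twin} one may replace $\Gamma$ by $\Gamma_0$. A weak limit
of twins is a twin.
\end{lemma}

\proof
For a word $w$ of length $\ell$ put $V_0=0$ and
$V_i=g(w_\ell)+\dots+g(w_{\ell-i+1})$. Let $u\in(0,b]$ be finite. The state
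after $w$ is at least $u$ if and only if the state before its last letter is
at least $u-V_1$. This is automatic if $V_1\ge u$ and impossible if $V_1<u-b$.
Otherwise $u-V_1\in(0,b]$ and we can repeat the argument. Hence
\begin{equation}\label{exit}
\varphi_\gamma(x,w)\ge u\iff
\left\{\begin{array}{l}
\mbox{the first $V_i$ outside $[u-b,u)$ is at least $u$, or}\\
\mbox{no $V_i$ is outside $[u-b,u)$ and $x+V_\ell\ge u$.}
\end{array}\right.
\end{equation}
For $x=0$ only the first alternative can occur.

Given $(g,b)\in\Gamma$, choose $(g^*,\infty)\in\Gamma_0$ and $\varepsilon>0$
with $g+2\varepsilon\le g^*$, and put $X^*=X_0^{(g^*,\infty)}$. If
$X^*(y)<\varepsilon N$ and $g'\le g^*-\varepsilon$, then the backward sums of
$g'$ with at least $N$ terms are negative. By (\ref{exit}), for every $b'$,
\begin{equation}\label{local}
X_0^{(g',b')}(y)=\varphi_{(g',b')}(0,y_{-N+1}^0).
\end{equation}
The right hand side is continuous in $(g',b')$, which proves the first claim.
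Since $X^*$ is lower semicontinuous, every weak limit $Z$ of twins satisfies
$\PROB\{X^*(Z)>t\}\le\PROB\{X^*(Y)>t\}$. Thus (\ref{local}) holds with
probability tending to one as $N\to\infty$, uniformly over twins and their
weak limits. Its right hand side depends on finitely many letters, and the
second claim follows.
\done

Call two words \emph{equivalent} if they have the same length $\ell$, the same
first $\min\{k,\ell\}$ letters, and the same map $\varphi_\gamma(\cdot,w)$ for
every $\gamma\in\Gamma$. Concatenations of equivalent words are equivalent.
Let $N_\ell$ be the number of classes of length $\ell$. For infinite buffers a
similar relation describes the identities of triangular max-plus matrices
(cf.\ Daviaud, Johnson, Kambites (2018)). Step 1 below uses the classical cube
argument of Hilbert and Szemer\'edi.

\begin{lemma}\label{count}
$\log N_\ell=o(\ell)$.
\end{lemma}

\proof
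For a word $w$ of length $\ell$, let $v_i\in\mathbb Z^A$ count the occurrences
of each letter among its last $i$ letters. We call $v_0,\dots,v_\ell$ the path
of $w$. Note that $V_i=\langle g,v_i\rangle$.

\step{1}
Let $M(K)$ be the largest number of vertices of the convex hull of the path of
a word of length $K$. We show that $M(K)=o(K)$.

Let $S$ consist of at least $\varepsilon K$ points of such a path. For large
$K$, at least $\varepsilon K/4$ of the gaps between consecutive indices of $S$
are at most $2/\varepsilon$. The corresponding differences take at most
$(1+2/\varepsilon)^d$ values. So there is a vector $e\ne0$ with
$|S\cap(S-e)|\ge\varepsilon'K$, where $\varepsilon'>0$ depends only on
$\varepsilon$ and $d$. If there are $\varepsilon K$ vertices and $K$ is large,
then $d+1$ repetitions give $v$ and nonzero $e_1,\dots,e_{d+1}$ such that
\[
v+\sum_{i\in J}e_i,\qquad J\subseteq\{1,\dots,d+1\},
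\]
are all vertices. Take a nontrivial relation $\sum t_ie_i=0$ and put
$J=\{i:t_i>0\}$. The vertex belonging to this $J$ is the unique maximizer on
the hull of a linear functional $\langle u,\cdot\rangle$. Hence
$\langle u,e_i\rangle>0$ for $i\in J$ and $\langle u,e_i\rangle<0$ for
$i\notin J$. Then $\sum t_i\langle u,e_i\rangle>0$, a contradiction.

\step{2}
Given any $g:A\to\mathbb R$, call $i\ge1$ an upper record if $V_i>V_j$ for all
$j<i$, and a lower record if $V_i<V_j$ for all $j<i$. Call $i$
\emph{essential} if, for some $g$, it is a record and the next record is of
the opposite kind or does not exist. We show that the largest number $m_\ell$
of essential indices in a word of length $\ell$ is $o(\ell)$.

Fix $K\le\ell$. For each essential $i$ choose such a $g$, changing its sign if
necessary to make $i$ an upper record. If the next record $i'$ exists and
$i'\le i+K$, give $i$ the label $v_{i'}-v_i$. If $i_1<i_2$ had the same label,
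then $i_1'<i_2'$ and
\[
v_{i_2}-v_{i_1}=v_{i_2'}-v_{i_1'} .
\]
The function $g$ chosen for $i_2$ has positive inner product with the left
hand side and negative inner product with the right hand side. So the labels
are distinct, and at most $(K+1)^d$ indices are labelled.

For an unlabelled essential $i$ we have $V_j<V_i$ when $j<i$, and $V_j\le V_i$
when $i<j\le\min\{i+K,\ell\}$. Subtracting a small positive constant from $g$
makes all these inequalities strict. Thus $v_i$ is a vertex of the hull of any
$K+1$ consecutive points of the path that include it. Covering the path by
such pieces we get
\[
m_\ell\le(K+1)^d+(\ell/K+1)M(K).
\]
Divide by $\ell$, and let first $\ell$ and then $K$ tend to infinity.

\step{3}
We show that $v_\ell$ and the vectors $v_i$ with $i$ essential determine all
the maps $\varphi_\gamma(\cdot,w)$.

Suppose that the first exit in (\ref{exit}) is upward. It occurs at an upper
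record. The last member $i$ of this run of consecutive upper records is
essential, and $V_i\ge u$. No $j\le i$ has $V_j<u-b$, since the first such $j$
would be a lower record interrupting the run. So the first exit is also upward
if we inspect only the essential indices. A downward exit is treated in the
same way, and if there is no exit then only $V_\ell$ matters.

Pad the list of these vectors to length $m_\ell+1$ by repeating $v_\ell$. Each
coordinate is a nondecreasing sequence in $\{0,\dots,\ell\}$, so
\[
N_\ell\le d^k\binom{\ell+m_\ell+1}{m_\ell+1}^d=e^{o(\ell)} .
\]
\done

Consider a sequence $Z$ and a jointly stationary random set of integers,
unbounded in both directions, whose elements we call cut points. If $t$ and
$t+\ell$ are consecutive cut points, then the integer interval $(t,t+\ell]$ is
a \emph{block}. Its \emph{context} is
\[
c=\big(X_t(Z),\ \mbox{the class of }Z_{t+1}^{t+\ell},\
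Z_{t+\ell+1}^{t+\ell+k}\big),
\]
an element of a standard Borel space. The context includes the length $\ell$.
Let $I$ be the block containing $0$, let $C$ be its context and $W$ its word,
and let $\rho_c=\rho_c^Z$ be the conditional law of $W$ given $C=c$. By
stationarity, given the length of $I$, the position of $0$ in $I$ is uniform
and independent of $(C,W)$. For the same reason every nonnegative, jointly
stationary sequence $\{F_n\}$ satisfies
\begin{equation}\label{palm}
\EXP F_0=\EXP\Big\{\frac1{|I|}\sum_{n\in I}F_n\Big\}.
\end{equation}
Inside expectations and probabilities $\ell$ will stand for $|I|$.

\begin{lemma}\label{swap}
Let $Z$ be a twin of $Y$. Let $Z$, $Z'$ and the cut points be jointly
stationary, and suppose that $Z$ and $Z'$ have equivalent words on every
block. Then they have the same contexts. If also $\rho_C^{Z'}=\rho_C^Z$ almost
surely, then $Z'$ is a twin of $Y$.
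\end{lemma}

\proof
At a cut point $t$, the limit defining $X_t$ can be taken along earlier cut
points, so it depends only on the classes of the earlier blocks. The next $k$
letters depend only on the classes of the later blocks. This proves the first
claim. The pair $(X_0(Z),Z_1^k)$ is a function of $C$, $W$ and the position of
$0$ in $I$. These have the same joint law for $Z$ and $Z'$, so
Lemma~\ref{closed} applies.
\done

Notice that Lemma \ref{swap} puts no condition on the joint law of the words
of different blocks. Both theorems use this freedom.

\proofof{Theorem \ref{thm1}}
\step{1}
We show that every ergodic twin $Z$ is a weak limit of ergodic twins whose
entropies tend to zero.

Take a nontrivial weakly mixing system $(\Omega,{\cal F},\mu,T)$ of zero
entropy, and a random point $\omega$ of law $\mu$ independent of $Z$. For any
$L$ there is a set $E$ whose return time takes only the values $L$ and $L+1$
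(Alpern (1981)). Choose $u:E\to[0,1]$ that is uniformly distributed given
either value. Let the cut points be the times $t$ with $T^t\omega\in E$.
Choose a measurable $\psi$ such that $\psi(c,\cdot)$ maps Lebesgue measure to
$\rho_c$. On each block $(t,t+\ell]$ with context $c$ write the word
$\psi(c,u(T^t\omega))$.

The resulting sequence $Z'$ is a twin by Lemma \ref{swap}. It is ergodic,
being a factor of the product of a weakly mixing and an ergodic system. By
(\ref{palm}), the laws of $r$ consecutive letters of $Z$ and of $Z'$ differ by
at most $r/L$ in total variation. Finally, $Z'$ is a function of $\omega$ and
the sequence of classes of the blocks, whence
\[
h(Z')\le h(T)+\max_{\ell\in\{L,L+1\}}\frac{\log N_\ell}{\ell}.
\]
By Lemma \ref{count} this tends to zero as $L\to\infty$.

\step{2}
By Lemma \ref{closed}, the laws of ergodic twins form a nonempty $G_\delta$
subset of a compact metric space. Entropy is upper semicontinuous, so the sets
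$\{h<1/n\}$ are relatively open in it. They are dense by Step 1, and by
Baire's theorem they have a common point.
\done

For Theorem \ref{thm2} we use that a finite valued, non-constant B-process $Y$
is mixing, has positive entropy and is \emph{finitely determined} (cf.\
Ornstein (1974), Shields (1996)). The last property means that for every
$\varepsilon>0$, any stationary ergodic $\zeta$ that is close enough to $Y$,
weakly and in entropy, has a stationary coupling with $Y$ such that
$\PROB\{\zeta_0\ne Y_0\}<\varepsilon$. For two laws on $A^\ell$, $\bar d$
denotes the least expected proportion of unequal letters in a coupling.
Step~4 below adapts the extremality property of Ornstein and Thouvenot, and
the category argument in Step 7 follows the method of Burton, Rothstein
(1977).

\proofof{Theorem \ref{thm2}}
A set of small irrational measure generates an aperiodic factor of small
entropy. Hence it is enough to find a generator $f$ when $h(T)<h(Y)$. By
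Krieger (1970) there is a finite valued generator $\alpha$. Let $\omega$ have
law $\mu$, let $U=\{U_n\}$ be i.i.d.\ uniform, and let $\omega$, $Y$, $U$ be
independent. Their joint system is ergodic. Put $\alpha_n=\alpha(T^n\omega)$.

\step{1}
We use the busy cycles of nearly critical queues as blocks, and show that they
become long.

Choose a letter $a$ with $p=\PROB\{Y_0=a\}\in(0,1)$ and rationals $s_j>p$
decreasing to $p$. Put $g_j=1_{\{a\}}-s_j$. The cut points of level $j$ of a
sequence $y$ are the times $t$ with $X_t^{(g_j,\infty)}(y)=0$. These sets
decrease with $j$. For $Y$ they have positive frequency, as the drift is
negative. Put
\[
D_n=\sup_jX_n^{(g_j,\infty)}(Y),\qquad\mbox{so that}\qquad
D_n=(D_{n-1}+1_{\{Y_n=a\}}-p)^+ .
\]
If $D_0$ is finite with positive probability, then it is finite a.s. In that
case $D_n-D_{n-1}$ is bounded and has mean zero by the ergodic theorem. It is
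at least $1_{\{Y_n=a\}}-p$, which also has mean zero, so the two are equal and
\begin{equation}\label{eigen}
e^{2\pi iD_n}=e^{-2\pi ip}\,e^{2\pi iD_{n-1}} .
\end{equation}
This contradicts mixing. Thus a.s.\ no time is a cut point of every level, and
the length of the level $j$ block $I$ containing $0$ tends to infinity a.s.

\step{2}
We describe the twins that will be used, and an operation on them.

A $j$-cycle is a word along which the queue $(g_j,\infty)$, started empty, is
next empty exactly at the end. Call a twin $Z$ \emph{admissible} if it is a
stationary function of $(\omega,Y,U)$ and, for some $j$, it arises from $Y$ by
replacing the word of every level $j$ block by an equivalent $j$-cycle. Such a
$Z$ is ergodic. It has the same level $j$ cut points as $Y$, and
$X_t(Z)=X_t(Y)$ at these points. Consequently the same description is valid at
every higher level, and at all these levels $Z$ and $Y$ have the same blocks
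and contexts. In particular $(I,C)$ is a function of $Y$, and also a function
of $Z$. We suppress the level in the notation $I,C,W,\rho_c$.

Fix an admissible $Z$ and such a level. Let $\beta$ be a finite valued
function on $\Omega$. The $\beta$-\emph{name} of a block is the word formed by
$\beta(T^n\omega)$ for $n$ in the block. Since $\omega$ is independent of $Y$,
the name of $I$ given $(I,C)$ has the law $\pi_\ell$ of
$(\beta(T\omega),\dots,\beta(T^\ell\omega))$. Suppose that a coupling of
$\pi_\ell$ and $\rho_c^Z$ is chosen for each $c$, measurably in $c$. On every
block, draw a word from this coupling conditioned on the name of the block,
using the variable $U_t$ at its left cut point. Given $C=c$, the name and the
new word on $I$ have exactly the chosen joint law. For almost every $c$ the
law $\rho_c^Z$ is concentrated on cycles of the class recorded in $c$. So by
Lemma \ref{swap} the new sequence is admissible. We call it a \emph{rewriting}
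of $Z$.

\step{3}
We show that for admissible $Z$ and $\varepsilon>0$, as the level tends to
infinity,
\begin{equation}\label{light}
\PROB\big\{\rho_C(W)>e^{-\ell(h(Z)-\varepsilon)}\big\}\to0 .
\end{equation}

Call a word heavy for $c$ if it satisfies this inequality. Let $\iota_n$ be
minus the logarithm of the conditional probability of the observed letter
$Z_n$ given $Z_{-\infty}^{n-1}$. By the ergodic theorem and Step 1, the
average of $\iota_n$ over $I$ tends to $h(Z)$ a.s. Fix $t$ and $\ell$. Given
$Z_{-\infty}^t$, a block $(t,t+\ell]$ has at most $N_\ell d^k$ possible
contexts, each with at most $e^{\ell(h(Z)-\varepsilon)}$ heavy words.
Therefore
\[
\PROB\Big\{I=(t,t+\ell],\ W\mbox{ is heavy for }C,\
\sum_{n\in I}\iota_n\ge\ell(h(Z)-\varepsilon/2)\Big\}
\le N_\ell d^ke^{-\varepsilon\ell/2}.
\]
There are $\ell$ choices of $t$, and
$\sum_\ell\ell N_\ell e^{-\varepsilon\ell/2}<\infty$ by Lemma \ref{count}. As
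$|I|\to\infty$, this proves (\ref{light}). Taking conditional expectations of
$-\log\rho_C(W)$ given $C$ we also obtain
\begin{equation}\label{ent}
\big(h(Z)-H(\rho_C)/\ell\big)^+\to0\quad\mbox{in probability.}
\end{equation}

\step{4}
Let $\nu_m^Z$ be the law of $Z_1^m$. We show that for admissible $Z$, as the
level tends to infinity,
\begin{equation}\label{dbar}
\EXP\,\bar d(\rho_C^Z,\nu_\ell^Z)\to0 .
\end{equation}

First let $Z=Y$. Let $\zeta^c$ be a concatenation of independent words of law
$\rho_c^Y$, shifted by a uniform phase modulo $\ell$. It is stationary and
ergodic, with entropy $H(\rho_c^Y)/\ell$. The empirical distribution of the
windows of length $r$ in $W$ tends to $\nu_r^Y$ a.s. Its conditional
expectation given $C=c$ is within $r/\ell$ of the law of $r$ consecutive
letters of $\zeta^c$. Hence the law of $\zeta^C$ tends weakly to that of $Y$,
in probability. Its entropy tends to $h(Y)$ in probability, by (\ref{ent}) and
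upper semicontinuity.

Extend any stationary coupling of $\zeta^c$ and $Y$ so that it includes the
phase. Since $Y$ is mixing, it is independent of the phase. Conditioning on
the phase shows that
\[
\bar d(\rho_c^Y,\nu_\ell^Y)\le\PROB\{\zeta_0^c\ne Y_0\}.
\]
As $Y$ is finitely determined, (\ref{dbar}) holds for $Y$.

Now let $Z=\Psi(\omega,Y,U)$. Given $(I,C)$, couple the word of $Y$ on $I$
optimally with a word of law $\nu_\ell^Y$, and extend the latter to a sequence
$\tilde Y$ whose conditional law given $(I,C)$ is the law of $Y$. Do this
independently of $(\omega,U)$, and put $\tilde Z=\Psi(\omega,\tilde Y,U)$.
Given $(I,C)$, the words of $Z$ and $\tilde Z$ on $I$ have laws $\rho_C^Z$ and
$\nu_\ell^Z$. For $\eta>0$ choose $r$ and a function of $(\omega,Y_{-r}^r,U)$
that equals $Z_0$ with probability at least $1-\eta$. Its shifts make an
expected proportion of errors at most $\eta$ on $I$. This holds for $Z$ by
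(\ref{palm}), and for $\tilde Z$ by independence. Thus
\[
\EXP\,\bar d(\rho_C^Z,\nu_\ell^Z)\le
2\eta+\EXP\{2r/\ell\}+(2r+1)\,\EXP\,\bar d(\rho_C^Y,\nu_\ell^Y),
\]
and (\ref{dbar}) follows.

\step{5}
We make $\omega$ almost a function of the twin. Let $Z$ be admissible with
$\Delta=h(Z)-h(T)>0$, and fix $r$. We construct rewritings $Z'$ at level $j$,
using $\alpha$-names, such that as $j\to\infty$:
\begin{itemize}
\item[(a)] the law of $(\alpha_n,Z_n')_{n=1}^r$ tends to that of
$(\alpha_n,Z_n)_{n=1}^r$;
\item[(b)] $H(\alpha_0\mid Z')\to0$, where the condition is the whole
sequence $Z'$;
\item[(c)] $\liminf\sigma\ge\Delta$, where $\sigma=\EXP\{H(\kappa)/\ell\}$ and
$\kappa$ is the law from which the new word on $I$ is drawn.
\end{itemize}

Define the cost of a name and a word to be the total variation distance
between the empirical distribution of their joint windows of length $r$ and
the law of $(\alpha_n,Z_n)_{n=1}^r$. If $\ell<r$, let it be one. By the
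ergodic theorem, the expected cost of the name of $I$ and the word $W$ tends
to zero. For each $c$ choose, among the couplings of $\pi_\ell$ and $\rho_c$,
an extreme point of least expected cost. Its support is a forest in the
bipartite graph of names and words, since mass could be moved in both
directions around a cycle. A forest supports at most one coupling, whose
entries are linear in the marginals, so the choice can be made measurably. Let
$Z'$ be the resulting rewriting and $W'$ its word on $I$. The expected cost
has not increased, so (\ref{palm}) gives (a).

Let ${\cal T}_\ell$ be the set of names of probability at least
$e^{-\ell(h(T)+\Delta/3)}$. By the Shannon--McMillan theorem
$\pi_\ell({\cal T}_\ell)\to1$. Call a word ambiguous if it has at least two
neighbours in ${\cal T}_\ell$. If there are $m$ ambiguous words, then together
with ${\cal T}_\ell$ they span a forest with at least $2m$ edges. Hence
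$m\le|{\cal T}_\ell|\le e^{\ell(h(T)+\Delta/3)}$. Since $(C,W')$ has the law
of $(C,W)$, (\ref{light}) with $\varepsilon=\Delta/3$ gives
\[
\PROB\{W'\mbox{ is ambiguous}\}\le o(1)+\EXP e^{-\ell\Delta/3}\to0 .
\]
So with probability tending to one the name of $I$ is the only neighbour of
$W'$ in ${\cal T}_\ell$. Now $I$, $C$ and $W'$ are functions of $Z'$, and
Fano's inequality gives (b).

Finally $\EXP\{H(\kappa)\mid C=c\}$ is the conditional entropy of the word
given the name in the chosen coupling, which is at least
$H(\rho_c)-H(\pi_\ell)$. Since $H(\pi_\ell)/\ell\to h(T)$, (c) follows from
(\ref{ent}).

\step{6}
We make the twin almost a function of $\omega$ as well. For $Z$ and $r$ as in
Step 5 and $0<\varepsilon<1$ we find an admissible $Z''$ and an
$f:\Omega\to A$ such that
\begin{equation}\label{goal}
h(Z'')>h(T),\qquad H(\alpha_0\mid Z'')<\varepsilon,\qquad
\PROB\{Z_0''\ne f(\omega)\}<2\varepsilon,
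\end{equation}
and the laws of $(\alpha_n,Z_n'')_{n=1}^r$ and $(\alpha_n,Z_n)_{n=1}^r$ are at
distance less than $\varepsilon$.

Fix $j$ and $Z'$ from Step 5 so that the distance in (a) is less than
$\varepsilon$ and
\begin{equation}\label{choice}
\sigma>\Delta/2,\qquad
H(\alpha_0\mid Z')<\min\{\varepsilon,\varepsilon\Delta/2\}.
\end{equation}
For each level $i>j$ choose $L_i\ge i$ with $\PROB\{|I|>L_i\}\le1/i$ at that
level. There is an $f_i:\Omega\to A$ such that the laws of
\[
(\alpha_n,f_i(T^n\omega))_{n=1}^{L_i}\quad\mbox{and}\quad
(\alpha_n,Z_n')_{n=1}^{L_i}
\]
are within $1/i$ in total variation. Indeed, the strong Rokhlin lemma gives a
tower much higher than $L_i$, of measure close to one, whose base is
independent of the $\alpha$-names of that height. Divide each of its
$\alpha$-columns according to the conditional law of the $Z'$-word given the
$\alpha$-name, and write these words along the subcolumns.

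Rewrite $Z'$ at level $i$, using $f_i$-names and $\bar d$-optimal couplings,
and call the result $Z^{(i)}$. By (\ref{palm}) and Step 4,
\[
\PROB\{Z_0^{(i)}\ne f_i(\omega)\}\le
\EXP\,\bar d(\rho_C^{Z'},\nu_\ell^{Z'})+2/i\to0 .
\]
In particular $(\alpha,Z^{(i)})$ tends weakly to $(\alpha,Z')$.

To keep the entropy above $h(T)$, toss an independent coin for each level $i$
block. With probability $\varepsilon$ retain the word of $Z'$, and otherwise
use the word of $Z^{(i)}$. (Split $U$ into three independent uniform
sequences, for $Z'$, $Z^{(i)}$ and the coins.) The result $Z''$ is admissible
by Lemma \ref{swap}. A fixed window lies in a single block with probability
tending to one, so $(\alpha,Z'')$ also tends weakly to $(\alpha,Z')$. The
quantity
\[
H(\alpha_0\mid Z)=\inf_mH(\alpha_0\mid Z_{-m}^m)
\]
is an upper semicontinuous function of the joint law. Thus for large $i$ the
second inequality of (\ref{choice}) holds for $Z''$ too, and with $f=f_i$ only
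the first inequality of (\ref{goal}) remains to be checked.

Given $\omega$, $Y$ and the coins, the words of $Z'$ on the retained level $j$
blocks are independent, with the laws from which they were drawn. Adding their
entropies gives
$H((Z'')_1^n\mid\alpha_1^n)\ge\varepsilon\sigma n-o(n)$. Moreover
\[
H((Z'')_1^n)=H(\alpha_1^n)+H((Z'')_1^n\mid\alpha_1^n)
-H(\alpha_1^n\mid(Z'')_1^n),
\]
and the last entropy is at most $nH(\alpha_0\mid Z'')+o(n)$. Hence
\[
h(Z'')\ge h(T)+\varepsilon\sigma-H(\alpha_0\mid Z'')>h(T).
\]

\step{7}
Let $\cal J$ be the weak closure of the set of laws of $(\alpha,Z)$, where $Z$
is admissible and $h(Z)>h(T)$. It is a compact metric space, and is not empty
because $Z=Y$ qualifies. For each $n$, the set on which
\[
H(\alpha_0\mid Z)<1/n\quad\mbox{and}\quad
H(Z_0\mid\alpha_{-\infty}^{\infty})<1/n
\]
is open by upper semicontinuity. It is dense by Step 6 and Fano's inequality.
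By Baire's theorem both entropies vanish for some member of $\cal J$. Since
$\alpha$ is a generator, under this law $Z_n=f(T^n\omega)$ for some measurable
$f$, and $f$ is a generator as well. By Lemma \ref{closed}, $Z$ is a twin.
\done

\remark{1}
The condition on $Y$ is necessary up to replacing $Y$ by a twin: a finite
valued, non-constant, stationary ergodic $Y$ has a twin on every aperiodic
system if and only if one of its twins is a B-process. For necessity take $T$
to be a Bernoulli shift. For sufficiency apply Theorem \ref{thm2} to that
twin.

\begin{corollary}\label{markov}
Let $Y$ be a stationary, irreducible and aperiodic Markov chain on a finite
set of at least two states, and let $k\ge2$. A system is isomorphic to a twin
of $Y$ if and only if it is aperiodic with $h(T)<h(Y)$, or it is isomorphic to
$Y$.
\end{corollary}

\proof
By Friedman, Ornstein (1970) $Y$ is a B-process, so Theorem \ref{thm2} gives
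sufficiency. Conversely, an ergodic twin $Z$ has
$h(Z)\le H(Z_2\mid Z_1)=h(Y)$, with equality only if it is the same Markov
chain. By Step 1 above, the probability that $0$ is a cut point of level $j$
is positive and tends to zero. It is the same for $Z$ as for $Y$, so $Z$ is
aperiodic.
\done

\subsection{Queue length at constant service rate}

Suppose that $Z_n$ customers arrive in slot $n$. With service rate $s$ and
buffer size $b$ the queue length satisfies
\[
Q_{n+1}=\min\{b,(Q_n+Z_{n+1}-s)^+\}.
\]
Let $Q^{s,b}$ be the stationary queue length at time $0$, and put
$Q^s=Q^{s,\infty}$.

\begin{corollary}\label{coin}
Let $0<p<1$. Every aperiodic system has a set $F$ with $\mu(F)=p$ such that,
for the arrivals $Z_n=1_F\circ T^n$, the family
\[
\{Q^{s,b}:\ s>p,\ 0<b\le\infty\}
\]
has the same joint law as for i.i.d.\ Bernoulli$(p)$ arrivals, and is
independent of $Z_1^k$.
\end{corollary}

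\proof
Use Theorem \ref{thm2} with i.i.d.\ Bernoulli$(p)$ variables $Y_n$, and take
$g(y)=y-s$.
\done

\remark{2}
The overflow $(Q^{s,b}+Z_1-s-b)^+$, and hence the loss rate, is reproduced as
well. So are boundary crossing probabilities. Put
$S_n=Z_0+\dots+Z_{-n+1}$. Since $S_n/n\to p$, the least concave majorant of
$n\mapsto S_n$ is $t\mapsto\inf_{s>p}(Q^s+st)$. Therefore, for every concave
function $\psi$ on $[0,\infty)$,
\[
\PROB\{S_n\le\psi(n)\mbox{ for all }n\ge0\}
\]
has exactly its value for coin tossing.

\subsection{Waiting time at all server speeds}

Let customer $n$ bring $R_n$ units of work, and let the next customer arrive
$G_{n+1}>0$ time units later. At server speed $v$ the waiting times satisfy
\[
X_{n+1}=(X_n+R_n/v-G_{n+1})^+ .
\]

\begin{corollary}
If $\{(R_{n-1},G_n)\}$ is finite valued, stationary and ergodic, then there is
a stationary ergodic sequence of such pairs with zero entropy that gives the
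same limit distribution of the waiting time for every $v>\EXP R_0/\EXP G_1$.
If the given sequence is a non-constant B-process, then every aperiodic system
generates a sequence of pairs with these limit distributions.
\end{corollary}

\proof
Use Theorems \ref{thm1} and \ref{thm2} with $Y_n=(R_{n-1},G_n)$, and take
$g(x,y)=x/v-y$.
\done

\section{Limit distribution}

We return to binary arrivals and an infinite buffer. Under weak dependence the
tail of $Q^s$ is governed by
\[
\lambda(\theta)=\lim_{n\to\infty}\frac1n\log\EXP e^{\theta S_n}
\]
(cf.\ Glynn, Whitt (1994)). Gy\"orfi, Morvai (2007) found a set of measure at
most $1/2$ in the odometer for which $Q^{3/4}$ has no exponential tail bound,
and for which the above expression tends to $\theta$ along a subsequence when
$\theta>0$. The set in Corollary \ref{coin} shows that the same transformation
also admits the opposite behaviour.

\begin{proposition}\label{geom}
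Let $Z$ be an ergodic twin of i.i.d.\ Bernoulli$(p)$ arrivals, $0<p<1$. If $m$
is a positive integer and $s=1-1/m>p$, then
\[
\PROB\{Q^s\ge i/m\}=z^i,\qquad i=0,1,\dots,
\]
where $z$ is the root of $z=p+(1-p)z^m$ in $(0,1)$. Moreover $\lambda(\theta)$
exists for every real $\theta$ and equals
$\lambda_0(\theta)=\log(1-p+pe^\theta)$.
\end{proposition}

\proof
\step{1}
For i.i.d.\ arrivals the walk $m(S_n-ns)$ has steps $1$ and $1-m$ and negative
drift. If $z<1$ is the probability that it reaches $1$, then it reaches $i$
with probability $z^i$, and its first step gives the equation for $z$. The
twin has the same law of $Q^s$.

\step{2}
We prove the upper bound for $\lambda$. Let $\theta>0$ and now put
$s=\lambda_0(\theta)/\theta$. By strict convexity $p<s<\lambda_0'(\theta)$.
For i.i.d.\ arrivals $e^{\theta(S_n-ns)}$ is a martingale, so
$\PROB\{Q^s\ge q\}\le e^{-\theta q}$ for all real $q$. Hence for the twin
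\[
\PROB\{S_n=i\}\le\PROB\{Q^s\ge i-ns\}\le e^{-\theta i+n\lambda_0(\theta)},
\]
and $\EXP e^{\theta S_n}\le(n+1)e^{n\lambda_0(\theta)}$.

\step{3}
We prove the lower bound. Let $\tau$ be the first maximizer of $S_n-ns$. Then
\[
\tau=\lim_{\varepsilon\downarrow0}\frac{Q^s-Q^{s+\varepsilon}}{\varepsilon},
\qquad S_\tau=Q^s+s\tau,
\]
so $(\tau,S_\tau)$ has the same law as for i.i.d.\ arrivals. Any $n$ steps
with positive sum have a cyclic rotation whose last partial sum exceeds all
earlier ones. Therefore, for $ns<i\le n$,
\[
\PROB\{S_n=i\}\ge\PROB\{\tau=n,\,S_\tau=i\}
\ge\frac1n\binom nip^i(1-p)^{n-i}\,\PROB\{Q^s=0\}.
\]
The last factor is positive. With $i=\lfloor n\lambda_0'(\theta)\rfloor$,
Stirling's formula gives
$\EXP e^{\theta S_n}\ge e^{n\lambda_0(\theta)-o(n)}$. For $\theta<0$ apply the
result to $1-Z$, which is a twin of i.i.d.\ Bernoulli$(1-p)$ arrivals.
\done

\remark{3}
Heavy tailed models are reproduced exactly too. Let $\{R_n\}$ be i.i.d., with
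$\PROB\{R_0=n_m\}=2^{-m-1}/n_m$ for integers $0<n_1<n_2<\dots$, and $R_0=0$
otherwise. Put $Y_n=1$ if $R_{n-i}>i$ for some $i\ge0$, and $Y_n=0$ if not.
This is a B-process with $\EXP Y_0\le\EXP R_0=1/2$. For $1/2<s<1$ and
$n\le n_m/2$,
\[
\PROB\{Q^s>(1-s)n\}\ge1-\exp\Big(-\sum_{i\ge n}\PROB\{R_0>i\}\Big)
\ge1-\exp(-2^{-m-2}).
\]
Letting $n_m$ grow fast, we get on every aperiodic system tails that decay
arbitrarily slowly at all these rates. Slow decay by itself is a form of the
known lack of a rate in the ergodic theorem (cf.\ Krengel (1978)).

\medskip
We end with the two limitations. The first shows that for a general ergodic
input the system in Theorem \ref{thm1} cannot be prescribed.

\begin{proposition}
Let $p\in(0,1)$ be irrational, let $\xi$ be uniform on $[0,1)$, and put
$Y_n=\lfloor np+\xi\rfloor-\lfloor(n-1)p+\xi\rfloor$. Every system that
generates a twin of $Y$ has the eigenvalue $e^{2\pi ip}$. In particular the
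odometer generates no twin of $Y$.
\end{proposition}

\proof
For $Y$, and hence for a twin, $Q^s\le1$ for all $s>p$. Thus the variables
$D_n$ of Step 1 of the proof of Theorem \ref{thm2}, formed for the twin with
$a=1$, are finite, and (\ref{eigen}) holds. The eigenvalues of the odometer
are roots of unity.
\done

The second concerns the service. By a \emph{periodic schedule} we mean a
periodic sequence of nonnegative integer service capacities, with a uniform
phase that is independent of the arrivals.

\begin{proposition}
If two stationary binary arrival sequences give the same stationary
probability of an empty queue for every periodic schedule with mean capacity
greater than one, then they have the same law.
\end{proposition}

\proof
For $w,c\in\{0,1\}^n$ write $w\preceq c$ if
$w_i+\dots+w_n\le c_i+\dots+c_n$ for all $i$. This is a partial order.
Consider the schedule that repeats $(c_1,\dots,c_n,n+2)$. Its stationary queue
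is empty after each slot of capacity $n+2$. Hence, for arrivals $Z$,
\[
(n+1)\,\PROB\{Q=0\}=1+\sum_{m=1}^n\PROB\{Z_1^m\preceq c_1^m\}.
\]
By induction on $n$ these numbers determine $\PROB\{Z_1^n\preceq c\}$ for all
$n$ and $c$. Induction along the partial order then determines
$\PROB\{Z_1^n=c\}$.
\done

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alpern, S. (1981). Return times and conjugates of an antiperiodic
transformation. \emph{Ergodic Theory Dynam. Systems} 1, 135--143.
\item Alpern, S., Prasad, V. S. (1989). Coding a stationary process to one
with prescribed marginals. \emph{Ann. Probab.} 17, 1658--1663.
\item Burton, R., Denker, M. (1987). On the central limit theorem for
dynamical systems. \emph{Trans. Amer. Math. Soc.} 302, 715--726.
\item Burton, R., Rothstein, A. (1977). Isomorphism theorems in ergodic
theory. Technical report, Oregon State University.
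\item Daviaud, L., Johnson, M., Kambites, M. (2018). Identities in upper
triangular tropical matrix semigroups and the bicyclic monoid.
\emph{J. Algebra} 501, 503--525. arXiv:1612.04219.
\item Friedman, N. A., Ornstein, D. S. (1970). On isomorphism of weak
Bernoulli transformations. \emph{Adv. Math.} 5, 365--394.
\item Glynn, P. W., Whitt, W. (1994). Logarithmic asymptotics for steady-state
tail probabilities in a single-server queue. \emph{J. Appl. Probab.} 31A,
131--156.
\item Grillenberger, C., Krengel, U. (1976). On marginal distributions and
isomorphisms of stationary processes. \emph{Math. Z.} 149, 131--154.
\item Gy\"orfi, L., Morvai, G. (2007). Queueing for ergodic arrivals and
services. arXiv:0709.2330.
\item Kieffer, J. C. (1980). On coding a stationary process to achieve a given
marginal distribution. \emph{Ann. Probab.} 8, 131--141.
\item Kosloff, Z., Voln\'y, D. (2022). Local limit theorem in deterministic
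systems. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 548--566.
arXiv:1905.05164.
\item Krengel, U. (1978). On the speed of convergence in the ergodic theorem.
\emph{Monatsh. Math.} 86, 3--6.
\item Krieger, W. (1970). On entropy and generators of measure-preserving
transformations. \emph{Trans. Amer. Math. Soc.} 149, 453--464.
\item Loynes, R. M. (1962). The stability of a queue with non-independent
inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58,
497--520.
\item Ornstein, D. S. (1974). \emph{Ergodic Theory, Randomness, and Dynamical
Systems.} Yale University Press.
\item Shields, P. C. (1996). \emph{The Ergodic Theory of Discrete Sample
Paths.} American Mathematical Society.
\item Voln\'y, D. (1999). Invariance principles and Gaussian approximation for
strictly stationary processes. \emph{Trans. Amer. Math. Soc.} 351, 3351--3371.
\end{list}}

\end{document}
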